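# Langevin Dynamics on Singular Landscapes: Exact Exponents for Convergence and Saddle Point Escape Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the relaxation time and the escape time of Langevin dynamics at low temperature $T$, up to logarithmic factors, for every Lipschitz subanalytic objective on a bounded subanalytic Lipschitz domain. This class contains all analytic functions and the training losses of standard neural networks. Saddles and minima may be degenerate, non-isolated or non-smooth. Both times are given by a mean squared distance in a conformal metric built from the singularities of the objective. As a consequence, both obey a law of Eyring–Kramers type, $T^{-\kappa+o(1)}e^{H/T}$. The exponent $\kappa$ can be irrational: for $y^3-3x^4y+sx^6+x^8$ with $|s|<2$, it equals $s/12$.

## 1 Introduction

**Background and motivation:** Training a model usually means minimizing a non-convex function $f$ of $x\in\mathbb R^d$. A common way to keep a gradient method from stalling is to add Gaussian noise. This gives stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011),
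$$x_{k+1}=x_k-\eta G(x_k)+\sqrt{2\eta T}\,e_k,$$
where $G$ estimates $\nabla f$, the $e_k$ are standard Gaussian vectors, and $T$ is the temperature. Its small-step limit is the diffusion
$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2T}\,dB_t. \tag{1}$$

Sang and Liu (2018) organize their study of adaptive SGLD around two questions. How long does the dynamics take to converge, and how long does it take to leave a saddle point? Like most of the literature, they assume that the Hessian at every saddle has a negative eigenvalue. Important models violate this assumption. The loss of a linear network with three or more layers has zero Hessian at the origin. Minimizers of overparametrized models form singular sets, and ReLU losses have no Hessian at some points.

For (1), both times have exponential order $e^{H/T}$, where $H$ is an energy barrier. In a region that contains saddles but no local minimum, $H=0$, so the escape time lies entirely in the factor in front of the exponential. The Eyring–Kramers law gives this prefactor for non-degenerate landscapes, and extensions cover particular normal forms. For a general analytic function, the prefactor has only been placed between two different powers of $T$. To our knowledge, it was not known to have a well-defined exponent.

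**Our approach and contributions:** We use a Lipschitz stratification of the landscape instead of a normal form. It assigns to each point a volume $v(x)$, the product of the distances from $x$ to the skeleta of dimensions $0,\dots,d-1$. We construct a random deformation of the domain that spreads each point over a volume comparable to $v(x)$. At the relevant energy levels, this deformation changes the Dirichlet energy by only a bounded factor. Averaging over it turns an energy bound into a pointwise gradient bound, and so turns a spectral problem into a shortest path problem. Our results are the following.

- We express the relaxation time and the escape time, up to powers of $\log(1/T)$, as mean squared distances in a regularization of the metric $e^{f/2T}v^{-1/2}|dx|$. No condition is placed on the critical points.
- We prove that each time equals $T^{-\kappa+o(1)}e^{H/T}$ for a real number $\kappa$. In particular, escape from a region without local minima has an exact polynomial order.
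- We show that $\kappa$ can vary continuously with the coefficients of $f$, already for an isolated saddle of a polynomial in two variables. Hence it is not determined by the Newton polygon or by the numerical data of a resolution of singularities.

Section 2 reviews earlier work. Section 3 defines the two times and the metric. Section 4 states the theorems, and Section 5 concludes. All proofs are in the appendix.

## 2 Related work

Most saddle escape results in optimization concern strict saddles. Ge et al. (2015) proved polynomial bounds for noisy SGD, and Jin et al. (2017) reduced the dimension dependence of perturbed gradient descent to a polylogarithm. Zhang et al. (2017) and Raginsky et al. (2017) bound the running time of SGLD through a Cheeger constant and a spectral gap, respectively. These constants then have to be estimated for the landscape at hand.

Sharp estimates come from the theory of metastability. The exponential order goes back to Freidlin and Wentzell (1984), and Le Peutrec et al. (2024) establish it for Lipschitz subanalytic potentials. Holley et al. (1989) bound the prefactor for general smooth potentials by two different powers of $T$. For Morse functions, the exact prefactor was proved by Bovier et al. (2004) and Helffer et al. (2004). Berglund and Gentz (2010) treat several non-quadratic normal forms, and Assal et al. (2025) treat critical manifolds. The closest work is Avelin et al. (2023), who express capacities through a geodesic distance and a minimal cut. Their sharp formula assumes that, to leading order, a saddle is a concave function of one variable plus a convex function of the others.

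**Table 1: Knowledge of the prefactor for Langevin dynamics.**

| Landscape | Reference | Result |
|---|---|---|
| Morse | Bovier et al. (2004); Helffer et al. (2004) | Exact asymptotics |
| Special degeneracies | Berglund and Gentz (2010); Avelin et al. (2023); Assal et al. (2025) | Exact asymptotics of capacities or eigenvalues |
| Smooth | Holley et al. (1989) | Between two different powers |
| Lipschitz subanalytic | Le Peutrec et al. (2024) | Subexponential |
| **Lipschitz subanalytic** | **This paper** | **Formula up to logarithms, and an exact exponent** |

Our tools have several sources. Lipschitz stratifications are due to Mostowski (1985) and Parusiński (1994). Lai and Song (2025) used them to study subgradient sequences. Comparing Dirichlet energy with conformal length is the idea of extremal length (Ahlfors and Beurling, 1950). Our formulas can be viewed as multidimensional relatives of the criterion of Muckenhoupt (1972). The leading part of our example is, after rescaling, the family with which Henry and Parusiński (2003) showed that bi-Lipschitz equivalence of functions has continuous moduli.

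## 3 The stratified metric framework

**Notation:** We work on a bounded connected open set $U\subset\mathbb R^d$, under Assumptions 1 and 2 of Section 4. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and set
$$L=\log(1/T),\qquad d\mu=e^{-f/T}dx,\qquad Z=\mu(U),\qquad \mathcal E(u)=\int_U|\nabla u|^2d\mu .$$
The word *definable* means globally subanalytic, unless another structure is named. Adding a constant to $f$ changes none of our results. Except in Theorem 4.4 and its proof, we normalize $\min_{\bar U}f=0$.

The *relaxation time* and the *escape time* are
$$\tau_{\rm rel}=\frac1T\sup_{u\in H^1(U)}\frac{\inf_{a\in\mathbb R}\int(u-a)^2d\mu}{\mathcal E(u)},\qquad \tau_{\rm esc}=\frac1T\sup_{u\in H^1_0(U)}\frac{\int u^2d\mu}{\mathcal E(u)} .$$
The first is the inverse spectral gap of (1) reflected at $\partial U$. The second is the inverse principal Dirichlet eigenvalue. It is the mean exit time from $U$ under the quasi-stationary distribution. From any starting point in $U$, the probability of not having left decays at the asymptotic exponential rate $1/\tau_{\rm esc}$.

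Let $h(x,y)$ be the infimum of $\max_\gamma f$ over paths $\gamma$ in $\bar U$ from $x$ to $y$. Let $h(x,\partial U)=\inf_{y\in\partial U}h(x,y)$, and let $x_*$ be a global minimizer. The two barriers are
$$H_{\rm rel}=\max_x\{h(x,x_*)-f(x)\},\qquad H_{\rm esc}=\max_x\{h(x,\partial U)-f(x)\}.$$

We use Lipschitz stratifications in their vector field form.

**Definition 1.** Let $Y$ be a compact set of dimension $d$. A *Lipschitz stratification* of $Y$ with constant $C$ is a chain of closed sets $\emptyset\ne X^0\subset\dots\subset X^d=Y$ with two properties.

i) Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^2$ manifold, where $X^{-1}=\emptyset$. Its components are the *strata*.

ii) Let $j\ge1$ and $X^{j-1}\subset W\subset X^j$. Every $\Lambda$-Lipschitz vector field on $W$ tangent to the strata extends to a $C\Lambda$-Lipschitz vector field on $Y$ tangent to the strata.

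**Construction 1 (Stratified metric).** The inputs are a barrier $H\ge0$ and a level $b\in[0,\max f]$.

1. Let $Y_b\subset\mathbb R^{d+1}$ be the union of four sheets: $\bar U\times\{0\}$ and the graphs of $f-a$ for $a\in\{0,b,b+H\}$.
2. Choose a Lipschitz stratification $(X_b^j)$ of $Y_b$ in which the four sheets and $\partial U\times\{0\}$ are unions of strata. Choose it definably in $b$, with a constant independent of $b$. Fact A.1 shows that this is possible.
3. Set
$$v_b(x)=\prod_{j=0}^{d-1}\operatorname{dist}\big((x,0),X_b^j\big),\qquad g_b(x)=\frac{e^{f(x)/2T}}{\sqrt{v_b(x)+T^{2d}}}.$$
4. Let $\rho_b(x,y)=\inf_\gamma\int_\gamma g_b\,ds$, over rectifiable paths in $\bar U$ from $x$ to $y$.

The function $v_b$ does not depend on $T$. The numerator of $g_b$ charges a path for climbing, and the denominator charges it for passing through narrow places. Our theorems hold for any choice made in Step 2.

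## 4 Main theoretical results

### 4.1 Convergence analysis

We make two assumptions.

**Assumption 1 (Domain).** The set $U$ is bounded, connected, open and definable, and has Lipschitz boundary.

**Assumption 2 (Objective).** The function $f:\bar U\to\mathbb R$ is Lipschitz and definable.

Balls and boxes satisfy Assumption 1. Assumption 2 holds for every function analytic near $\bar U$. It is preserved by sums, products, maxima, and composition with functions analytic near the range. It therefore covers finite-sample squared and cross-entropy losses of networks with ReLU, sigmoid, max-pooling and softmax layers.

**Theorem 4.1.** *Under Assumptions 1 and 2, apply Construction 1 with $H=H_{\rm rel}$, and set*
$$S_{\rm rel}=\sup_b\frac1Z\iint\rho_b(x,y)^2\,d\mu(x)\,d\mu(y).$$
*There is a constant $C$ such that, for all small $T$,*
$$C^{-1}L^{-d-2}\,S_{\rm rel}\le T\tau_{\rm rel}\le CL^{d}\,S_{\rm rel}.$$

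We make two remarks. i) The quantity $S_{\rm rel}$ involves only shortest paths and integrals. No differential equation or optimization over functions remains. ii) The same formula covers slow convergence caused by an energy barrier, by flatness, or by a narrow passage between flat regions.

### 4.2 Saddle point escape time analysis

The escape time is governed by the distance to the boundary.

**Theorem 4.2.** *Under Assumptions 1 and 2, apply Construction 1 with $H=H_{\rm esc}$, and set*
$$S_{\rm esc}=\sup_b\int\rho_b(x,\partial U)^2\,d\mu(x).$$
*There is a constant $C$ such that, for all small $T$,*
$$C^{-1}L^{-d}\,S_{\rm esc}\le T\tau_{\rm esc}\le CL^{d}\,S_{\rm esc}.$$

The two formulas imply that the prefactor cannot oscillate between different powers of $T$.

**Theorem 4.3.** *Under Assumptions 1 and 2, there are real numbers $\kappa_{\rm rel}$ and $\kappa_{\rm esc}$ such that, as $T\to0$,*
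$$\tau_{\rm rel}=T^{-\kappa_{\rm rel}+o(1)}e^{H_{\rm rel}/T},\qquad \tau_{\rm esc}=T^{-\kappa_{\rm esc}+o(1)}e^{H_{\rm esc}/T}.$$
*If $U$ contains no local minimizer of $f$, then $\tau_{\rm esc}=T^{-\kappa_{\rm esc}+o(1)}$.*

For analytic $f$, the power of $T$ in a Laplace integral is a rational number determined by a resolution of singularities (see Watanabe, 2009). One might expect the same of $\kappa$. The next theorem shows otherwise.

**Theorem 4.4.** *Let $s\in(-2,2)$, $U=(-2,2)\times(-10,10)$, and*
$$f_s(x,y)=y^3-3x^4y+sx^6+x^8 .$$
*The critical points of $f_s$ are two non-degenerate local minima and a saddle at the origin. The escape barrier is $H_s=27(2-s)^4/256$. For some $C_s$ and all small $T$,*
$$C_s^{-1}L^{-2}\le\frac{\tau_{\rm esc}}{T^{-s/12}\,e^{H_s/T}}\le C_sL^2 .$$

We make three remarks.

i) For $0<s<2$, the saddles have the same Newton polygon and the same resolution data. Their exponents are all different, and are irrational for irrational $s$.

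ii) The mechanism is a thin valley, $y=x^2$, running beside a thin ridge, $y=-x^2$. Following the valley all the way to the saddle is expensive, because the valley narrows. The optimal route crosses the ridge earlier, at a height of order $T\log(1/T)$ above the saddle. This converts a ratio of energies into a power of $T$.

iii) Energies of order $T\log(1/T)$ therefore matter. For this reason, the proofs keep the exact Gibbs weight throughout a window of that width.

## 5 Conclusion

We obtained the relaxation and escape times of Langevin dynamics, up to logarithms, on arbitrary Lipschitz subanalytic landscapes. The Eyring–Kramers exponent always exists, and it can depend continuously on the objective. The results concern the continuous-time process with isotropic noise, and their constants depend on $f$ and $U$. We have not identified the subpolynomial part of the prefactor. That question remains open, as does the extension to the state-dependent noise of plain SGD.

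## Appendix

Throughout, $T$ is sufficiently small. Constants $C$ may depend on $f$, $U$ and the family of stratifications, but not on $T$, $b$ or a test function. The symbols $\tau$, $H$ and $S$ refer to either problem, and $P=T\tau$. The number $P$ is finite by the Poincaré inequality on $U$.

For a map $w$ on $\bar U$, put
$$\operatorname{lip}w(z)=\limsup_{z'\to z}\frac{|w(z')-w(z)|}{|z'-z|}.$$
A set is *quasiconvex* if any two of its points $x,y$ are joined in it by a path of length at most $C|x-y|$. By Assumption 1, $\bar U$ is quasiconvex.

## A Preliminaries

We first list the published results that we use.

**Fact A.1** (Parusiński, 1994; with parameters, Nguyen and Valette, 2016; see also Halupczok and Yin, 2018). *A uniformly bounded definable family of compact sets admits a definable family of Lipschitz stratifications with a common constant. The members of finitely many given definable families of subsets can be required to be unions of strata.*

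Including a single point among the subsets ensures $X^0\ne\emptyset$.

**Fact A.2.**

(a) (Yomdin and Comte, 2004.) *In a definable family of sets of dimension at most $j$, the part of any member in a ball of radius $R$ can be covered by $C(R/r)^j$ balls of radius $r\le R$.*

(b) (Kurdyka and Parusiński, 2006.) *A definable family of sets is a finite union of definable families whose members are quasiconvex with a common constant.*

(c) (Comte et al., 2000.) *The volume of the members of a definable family, where finite, is a function of the parameters definable in the structure $\mathbb R_{\rm an,exp}$.*

(d) (van den Dries and Miller, 1994.) *The structure $\mathbb R_{\rm an,exp}$ is o-minimal. In particular, a function of $T$ definable in it has a limit in $[-\infty,\infty]$ as $T\downarrow0$.*

**Fact A.3** (Bourgain, 1985). *Every metric space $(\mathcal N,\rho)$ with $n\ge2$ points has a random nonempty subset $R$ such that, for all $x,y\in\mathcal N$,*
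$$\rho(x,y)^2\le C(\log n)^2\,\mathbb E\big(\rho(x,R)-\rho(y,R)\big)^2 .$$

The next three lemmas are elementary estimates for a Lipschitz function on a Lipschitz domain.

**Lemma A.4.** *Let $w:\bar U\to\mathbb R$ be Lipschitz, with $\operatorname{lip}w\le\lambda$ on $\{f\le a+T\}$. Let $\gamma$ be a path in $\bar U$ from $x$ to $y$ that is rectifiable or lies in $\{f\le a\}$. Then*
$$|w(x)-w(y)|\le C\lambda T^{-d}+\int_{\gamma\cap\{f>a\}}\operatorname{lip}w\,ds .$$
*In particular, if $\operatorname{lip}w\le CT^{-d}e^{f/2T}$ everywhere, then*
$$|w(x)-w(y)|\le CT^{-2d}e^{h(x,y)/2T}. \tag{2}$$
*The same bound holds for $\rho_b(x,y)$.*

*Proof.* Cover $\{f\le a\}$ by $CT^{-d}$ balls centered in it, with radius a small multiple of $T$. By quasiconvexity, each point of $\bar U$ in such a ball is joined to the center by a path of length at most $T$ in $\{f\le a+T\}$. Hence $w(\{f\le a\})$ has measure at most $C\lambda T^{-d}$.

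The image under $w$ of the rest of $\gamma$ has measure at most the stated integral. The two images together cover the interval between $w(x)$ and $w(y)$, which proves the first claim.

For (2), take $a=h(x,y)+T$. Finally, $w=\rho_b(x,\cdot)$ satisfies $\operatorname{lip}w\le Cg_b\le CT^{-d}e^{f/2T}$. ∎

**Lemma A.5.** *For every $u\in H^1(U)$ there is a function $\tilde u$, smooth near $\bar U$, such that*
$$\int(u-\tilde u)^2d\mu\le CT^4\mathcal E(u),\qquad |\nabla\tilde u(z)|^2\le CT^{-2d}\int_{U\cap B(z,CT^2)}|\nabla u|^2dx\quad(z\in\bar U). \tag{3}$$
*If $u\in H_0^1(U)$, one can take $\tilde u=0$ on $\partial U$. Moreover, for a Borel set $E\subset\bar U$ with $CT^2$-neighborhood $E^+$ in $U$,*
$$\int_E|\nabla\tilde u|^2dx\le C\int_{E^+}|\nabla u|^2dx. \tag{4}$$

*Proof.* The uniform cone property and a partition of unity give a smooth compactly supported vector field $n$ with the following property. For all small $t>0$ and all $|\zeta|\le1$,
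$$x+t(n(x)+\zeta)\in U\ \text{ if }x\in\bar U,\qquad x-t(n(x)+\zeta)\notin U\ \text{ if }x\notin U.$$
Extend $u$ by zero. Let $\chi$ be a smooth probability density supported in the unit ball, and put
$$\tilde u(x)=\int u\big(x\pm T^2(n(x)+\zeta)\big)\chi(\zeta)\,d\zeta .$$
Use the minus sign for $u\in H_0^1(U)$ and the plus sign otherwise.

The function $\tilde u$ is a convolution composed with a smooth map. The gradient bound in (3) follows from Jensen's inequality, and (4) follows from it by Fubini's theorem.

For the first bound in (3), integrate $\nabla u$ along the segments $x\pm t(n(x)+\zeta)$, $0<t<T^2$. These maps of $x$ are diffeomorphisms close to the identity, and they change $f$ by $O(T^2)$. ∎

**Lemma A.6.** *We have $P\ge T^2/C$ and $P\ge T^{d+2}e^{H/T}/C$.*

*Proof.* Take a bump function on an interior ball of radius $T$. The density of $\mu$ varies by a bounded factor on the doubled ball, so $P\ge T^2/C$. This also settles the case $H=0$.

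If $H>0$, let $x_0$ attain the maximum defining $H$, and put $a=f(x_0)+H$. Let $W$ be the component of $\{f<a\}$ in $\bar U$ that contains $x_0$. It misses $\partial U$ in the escape problem, and it misses a neighborhood of $x_*$ in the relaxation problem.

The function $\mathbf 1_W\min\{1,(a-f)/T\}$ has energy at most $CT^{-2}e^{-a/T}$. The numerator in the definition of $\tau$ is at least $T^de^{-f(x_0)/T}/C$. Dividing gives the claim. ∎

The last two lemmas contain the geometry. Fix $b$ and write $\delta_j(p)=\operatorname{dist}(p,X_b^j)$. Then $\delta_0\ge\delta_1\ge\cdots$, and these distances are uniformly bounded on $Y_b$.

**Lemma A.7.** *We have*
$$\int g_b^2\,d\mu=\int_U\frac{dx}{v_b+T^{2d}}\le CL^d.$$

*Proof.* Given $r_0\ge\dots\ge r_{d-1}>0$, let $E$ be the set of points of $U\times\{0\}$ with $\delta_j\le r_j$ for all $j<d$.

The set $X_b^0$ has boundedly many points, so $C$ balls of radius $2r_0$ cover $E$. By Fact A.2(a) applied to $X_b^j$, the part of $E$ in a ball of radius $2r_{j-1}$ is covered by $C(r_{j-1}/r_j)^j$ balls of radius $2r_j$. The $d$-dimensional volume of $E$ is therefore at most
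$$Cr_{d-1}^d\prod_{j=1}^{d-1}(r_{j-1}/r_j)^j=Cr_0r_1\cdots r_{d-1}.$$

Put $\delta_j'=\max\{\delta_j,T^{2d}\}$. Then $\prod_{j<d}\delta_j'\le C(v_b+T^{2d})$. Sort the points of $U$ by the dyadic sizes of $\delta'_0,\dots,\delta'_{d-1}$. There are $O(L^d)$ classes, and by the volume bound each contributes $O(1)$ to the integral. ∎

**Lemma A.8 (Random deformation).** *For every sufficiently small $\varepsilon>0$, uniformly in $b$, there is a random homeomorphism $\Phi$ of $\bar U$ that preserves $\partial U$ and has the following properties.*

(a) *Both $\Phi$ and $\Phi^{-1}$ are $2$-Lipschitz.*

(b) *$|f(\Phi x)-f(x)|\le C\varepsilon|f(x)-a|$ for all $x\in\bar U$ and all $a\in\{0,b,b+H\}$.*

(c) *If $v_b(x)>0$, the law of $\Phi x$ has density at most $C\varepsilon^{-d}/v_b(x)$.*

*Proof.* We omit the subscript $b$.

**Step 1: Vector fields.** Fix $1\le j\le d$. For $p\in X^j\setminus X^{j-1}$, let $\Pi_p$ be the orthogonal projection onto the tangent space at $p$.

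Let $e$ be a unit tangent vector at $p$. The field equal to $0$ on $X^{j-1}$ and to $\delta_{j-1}(p)e$ at $p$ is $1$-Lipschitz. Extend it by Definition 1, and evaluate the extension at $q\in X^j\setminus X^{j-1}$. This gives $|e-\Pi_qe|\le C|p-q|/\delta_{j-1}(p)$. The two tangent spaces have equal dimension, so
$$\|\Pi_p-\Pi_q\|\le C|p-q|/\delta_{j-1}(p).$$
Hence, for $\theta\in\mathbb R^{d+1}$, the field $p\mapsto\delta_{j-1}(p)\Pi_p\theta$, set to zero on $X^{j-1}$, is $C|\theta|$-Lipschitz on $X^j$.

For each basis vector $\theta$, extend this field to $Y$ by Definition 1, and then to a Lipschitz field on $\mathbb R^{d+1}$. Linear combinations give fields $V_{j,\theta}$ that are linear in $\theta$, $C|\theta|$-Lipschitz, tangent to the strata, and zero on $X^{j-1}$.

**Step 2: Flows.** Let $\Psi_{j,\theta}$ be the time-one flow of $V_{j,\theta}$. The flow preserves every stratum. Indeed, it fixes $X^0$. Suppose that $X^{i-1}$ is invariant. A trajectory starting in $X^i\setminus X^{i-1}$ then never meets $X^{i-1}$. The set of times at which it lies in $X^i$ is closed, and it is open by tangency and uniqueness of solutions.

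For $|\theta|\le\varepsilon$, Gronwall's inequality gives
$$|(\Psi_{j,\theta}p-\Psi_{j,\theta}q)-(p-q)|\le C\varepsilon|p-q|,\qquad |\Psi_{j,\theta}p-p|\le C\varepsilon\,\delta_{j-1}(p). \tag{5}$$
Let $\theta_1,\dots,\theta_d$ be independent and uniform in the ball of radius $\varepsilon$. Put
$$\Psi=\Psi_{d,\theta_d}\circ\dots\circ\Psi_{1,\theta_1},$$
and define $\Phi$ by $\Psi(x,0)=(\Phi x,0)$. The first estimate in (5) also holds for $\Psi$ and its partial compositions. This proves (a). It also shows that these maps change every $\delta_i$ by a factor in $[1/2,2]$.

For (b), apply the same estimate to $p=(x,0)$ and $q=(x,f(x)-a)$. The graph of $f-a$ is preserved, so $\Psi q=(x',f(x')-a)$ for some $x'$. We obtain
$$|x'-\Phi x|+|f(x')-f(x)|\le C\varepsilon|f(x)-a|.$$
Since $f$ is Lipschitz, (b) follows.

**Step 3: Density.** Put $p_0=(x,0)$ and $p_j=\Psi_{j,\theta_j}p_{j-1}$. Let $r_j=\delta_j(p_0)$ for $j<d$, and let $r_d\in(0,r_{d-1}]$ be arbitrary. We claim that, for every ball $D$ of radius $\varepsilon r_j$,
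$$\mathbb P(p_j\in D\mid p_{j-1})\le C(r_j/r_{j-1})^j. \tag{6}$$

We may assume $r_j\le r_{j-1}/8$. Let $q$ be a point of $X^j$ nearest to $p_{j-1}$. Then $|q-p_{j-1}|\le2r_j$ and $\delta_{j-1}(q)\ge r_{j-1}/4$. By (5), the event $p_j\in D$ forces $\Psi_{j,\theta_j}q$ into a ball of radius $C\varepsilon r_j$ that does not depend on $\theta_j$.

Let $\Delta(t)$ be the difference of the trajectories from $q$ for two parameters $\theta,\theta'$ of norm at most $\varepsilon$. Linearity in the parameter gives
$$\dot\Delta=V_{j,\theta-\theta'}(q)+O\big(\varepsilon|\theta-\theta'|\delta_{j-1}(q)\big)+O(\varepsilon|\Delta|).$$
Therefore
$$\Psi_{j,\theta}q-\Psi_{j,\theta'}q=\delta_{j-1}(q)\big[\Pi_q(\theta-\theta')+O(\varepsilon|\theta-\theta'|)\big].$$
Consider any affine $j$-plane of parameters parallel to the tangent space at $q$. In this plane, the parameters for which $p_j\in D$ form a set of diameter at most $C\varepsilon r_j/r_{j-1}$. Fubini's theorem now gives (6).

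Let $Q_j$ be the supremum of $\mathbb P(p_j\in D)$ over balls $D$ of radius $\varepsilon r_j$. By (5), the event $p_j\in D$ forces $p_{j-1}$ into a fixed ball of radius $C\varepsilon r_{j-1}$. That ball is covered by $C$ balls of radius $\varepsilon r_{j-1}$. Thus $Q_j\le CQ_{j-1}(r_j/r_{j-1})^j$, and
$$Q_d\le C\prod_{j=1}^d(r_j/r_{j-1})^j=\frac{Cr_d^{\,d}}{v(x)}.$$
Since $r_d$ can be arbitrarily small, this proves (c). ∎

## B Proof for Theorems 4.1 and 4.2

### B.1 Lower bounds

For the escape problem, use the test function $u=\rho_b(\cdot,\partial U)$. It satisfies $|\nabla u|\le g_b$ almost everywhere, so $\mathcal E(u)\le CL^d$ by Lemma A.7. Hence $S_{\rm esc}\le CL^dP$.

For the relaxation problem, let $\mathcal N$ be a Euclidean $T^{d+2}$-net of $\bar U$ with at most $CT^{-d(d+2)}$ points. Write $x'$ for a net point nearest to $x$. Then $\rho_b(x,x')\le CT^2e^{f(x)/2T}$, so
$$\int\rho_b(x,x')^2d\mu(x)\le CT^4.$$
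Apply Fact A.3 to $(\mathcal N,\rho_b)$, and set $u_R=\rho_b(\cdot,R)$. The triangle inequality gives
$$\rho_b(x,y)^2\le CL^2\Big[\mathbb E\big(u_R(x)-u_R(y)\big)^2+\rho_b(x,x')^2+\rho_b(y,y')^2\Big].$$
Integrate against $d\mu(x)\,d\mu(y)/Z$. Since $\mathcal E(u_R)\le CL^d$, we obtain $S_{\rm rel}\le CL^2(L^dP+T^4)$. By Lemma A.6, $S_{\rm rel}\le CL^{d+2}P$.

### B.2 Upper bounds

Let $u$ be a test function with $\mathcal E(u)=1$, and take $\tilde u$ from Lemma A.5. Fix $A=10d+12$. For a level $b$, put $c=b+H$ and
$$B_b=\{b\le f<b+TL\},\qquad B_b^+=\{|f-b|\le2TL\},\qquad \mathcal E_b=\int_{\{|f-c|\le2ATL\}}|\nabla u|^2d\mu .$$
Also put
$$G=\{f\le(d+1)TL\},\qquad G^+=\{f\le(d+2)TL\}.$$
Since $Z\ge T^d/C$ and $\mu(U\setminus G)\le CT^{d+1}$, we have $\mu(G)\ge Z/2$.

Take $\Phi$ from Lemma A.8 with $\varepsilon=1/L$. Define a Lipschitz map $F:\bar U\to L^2(\mathbb P)$ by $F(z)=\tilde u(\Phi z)$.

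**Step 1: Pointwise gradient bounds.** Lemma A.8(a) and dominated convergence give, at every $z\in\bar U$,
$$(\operatorname{lip}F(z))^2\le4\,\mathbb E|\nabla\tilde u(\Phi z)|^2 .$$

Suppose that $|f(z)-c|\le ATL$. By Lemma A.8(b), $\Phi z$ lies in $E=\{|f-f(z)|\le CT\}$. The neighborhood $E^+$ lies in $\{|f-c|\le2ATL\}$, so
$$\int_{E^+}|\nabla u|^2dx\le Ce^{f(z)/T}\mathcal E_b.$$
By (3), the expectation above is at most $CT^{-2d}e^{f(z)/T}\mathcal E_b$. By Lemma A.8(c) and (4), it is also at most $CL^dv_b(z)^{-1}e^{f(z)/T}\mathcal E_b$. Taking the smaller bound gives
$$\operatorname{lip}F\le CL^{d/2}\mathcal E_b^{1/2}\,g_b\qquad\text{on }\{|f-c|\le ATL\}. \tag{7}$$

Suppose instead that $f(z)\le c-ATL+T$. Then $f(\Phi z)\le c-ATL/2$ by Lemma A.8(b). Hence (3) gives
$$\operatorname{lip}F\le CT^{A/4-d}e^{c/2T}\qquad\text{on }\{f\le c-ATL+T\}. \tag{8}$$

**Step 2: Integration along shortest paths.** Let $x\in B_b^+$. Take as target either $\partial U$ (escape) or a point $y\in G^+$ (relaxation).

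By the definition of $H$, the height $h$ from $x$ to the target is at most $c+(d+2)TL$. In the relaxation case, this follows by passing through $x_*$. By Lemma A.4, the $\rho_b$-distance to the target is then at most $CT^{-(5d+2)/2}e^{c/2T}$.

A path from $x$ that reaches the level $c+ATL$ has $g_b$-length at least $T^{1-A/2}e^{c/2T}/C$, because $f$ is Lipschitz and $v_b$ is bounded. This is much larger than the preceding bound. All nearly shortest paths to the target therefore stay in
$$K_b=\{f\le c+ATL\}.$$

Apply Lemma A.4 along such paths, with $a=c-ATL$, using (7) and (8). In the escape problem take $w=\|F\|$, which vanishes on $\partial U$. In the relaxation problem take $w=\|F-F(y)\|$. We obtain, respectively,
$$\mathbb E\,\tilde u(\Phi x)^2\le CL^d\mathcal E_b\,\rho_b(x,\partial U)^2+CT^{A/2-4d}e^{c/T}, \tag{9}$$
$$\mathbb E\big(\tilde u(\Phi x)-\tilde u(\Phi y)\big)^2\le CL^d\mathcal E_b\,\rho_b(x,y)^2+CT^{A/2-4d}e^{c/T}. \tag{10}$$

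**Step 3: Summation over levels.** Define $S^{\rm loc}\le S$ in the same way as $S$, but with $x$ restricted to $B_b^+$ and, for relaxation, $y$ restricted to $G^+$.

By Lemma A.8(b), $\Phi^{-1}B_b\subset B_b^+$ and $\Phi^{-1}G\subset G^+$. On $B_b^+\cup G^+$ we have $|f\circ\Phi-f|\le CT$, and the Jacobian of $\Phi$ is at most $2^d$. A change of variables gives
$$\int_{B_b}\tilde u^2d\mu\le C\int_{B_b^+}\mathbb E\,\tilde u(\Phi x)^2\,d\mu(x),$$
$$\iint_{B_b\times G}\big(\tilde u(x)-\tilde u(y)\big)^2d\mu\,d\mu\le C\iint_{B_b^+\times G^+}\mathbb E\big(\tilde u(\Phi x)-\tilde u(\Phi y)\big)^2d\mu\,d\mu .$$

Insert (9) or (10), and sum over the multiples $b$ of $TL$ in $[0,\max f]$. There are $O(1/T)$ such levels, and their bands $B_b$ cover $U$. Moreover,
$$\sum_b\mathcal E_b\le4A+1,\qquad \mu(B_b^+)\le CT^{-2}e^{-b/T}.$$
For relaxation, we also use
$$\inf_a\int(\tilde u-a)^2d\mu\le\frac2Z\iint_{U\times G}\big(\tilde u(x)-\tilde u(y)\big)^2d\mu\,d\mu .$$
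Return from $\tilde u$ to $u$ by (3), and take the supremum over $u$. In both problems,
$$P\le CL^dS^{\rm loc}+CT^{A/2-4d-3}e^{H/T}+CT^4 .$$
Here $A/2-4d-3=d+3$, so the last two terms are $o(P)$ by Lemma A.6. Together with Section B.1, this gives
$$C^{-1}L^{-d}P\le S^{\rm loc}\le S\le CL^{d+2}P, \tag{11}$$
with $L^d$ in place of $L^{d+2}$ for escape. Both theorems follow. ∎

## C Proof for Theorem 4.3

We approximate $e^{-H/T}P$, within an arbitrarily small power of $T$, by a function definable in $\mathbb R_{\rm an,exp}$. We keep the notation of Section B.2 and put $t=TL$.

**Step 1: Truncation.** Let $\rho_b'$ be the length metric on $\bar U$ with conformal factor
$$g_b'=\frac{\exp\big(\max\{f-c,-At\}/2T\big)}{\sqrt{v_b+T^{2d}}}.$$
This factor equals $e^{-c/2T}g_b$ on $\{f>c-At\}$. It is at most $CT^{A/2-d}$ on $\{f\le c-At+T\}$. Lemma A.4, applied to $\rho_b'(x,\cdot)$, gives
$$e^{-c/2T}\rho_b\le\rho_b'\le Ce^{-c/2T}\rho_b+CT^{A/2-2d}.$$

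By (11) and Lemma A.6, the additive term makes a negligible contribution to $e^{-H/T}S^{\rm loc}$. Thus $e^{-H/T}P$ agrees, up to a factor $CL^{d+2}$, with
$$\sup_b\int_{B_b^+}\rho_b'(x,\partial U)^2e^{-(f(x)-b)/T}dx \tag{12}$$
in the escape problem, and with
$$\sup_b\frac{\iint_{B_b^+\times G^+}\rho_b'(x,y)^2e^{-(f(x)-b)/T}e^{-f(y)/T}\,dx\,dy}{\int_{G^+}e^{-f(y)/T}\,dy} \tag{13}$$
in the relaxation problem.

The distances appearing here are at most $CT^{-(5d+2)/2}$. As in Section B.2, their nearly shortest paths stay in $K_b$. The distance bound and Lemma A.6 also show that $\log(e^{-H/T}P)/L$ is bounded.

**Step 2: A definable substitute for the distance.** Fix a rational $\sigma>0$. Divide $K_b$ according to two conditions:

- the interval $[i\sigma,(i+1)\sigma)$ that contains $\max\{f-c,-At\}/t$;
- the two consecutive integer powers of $T^\sigma$ between which $v_b+T^{2d}$ lies.

For small $T$, a fixed finite set of indices suffices. The pieces form definable families in $(b,T,t)$ when $t$ is treated as an independent parameter.

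Apply Fact A.2(b) and take closures. We obtain closed quasiconvex sets $D_1,\dots,D_m$ covering $K_b$, with $m$ independent of the parameters. There are also rational powers $w_i$ of $T$ such that, when $t=TL$,
$$w_i\le g_b'\le T^{-\sigma}w_i\quad\text{on }D_i.$$

Define
$$\rho_b''(x,y)=\inf\sum_{k=1}^nw_{i_k}|z_k-z_{k-1}|,$$
over chains $x=z_0,\dots,z_n=y$ with $n\le2^m$ and $z_{k-1},z_k\in D_{i_k}$. Chains have bounded length, so $\rho_b''$ is definable in $(b,T,t,x,y)$ where it is finite. Quasiconvexity gives $\rho_b'\le CT^{-\sigma}\rho_b''$.

Conversely, every path in $K_b$ yields a chain whose cost is at most its $g_b'$-length. We prove by induction on $k$ that a path covered by $k$ of the sets needs at most $2^k-1$ links.

Among those of the $k$ sets that the path meets, choose $D_i$ with the smallest weight. Replace the part between the first and last visits to $D_i$ by one link. This does not increase the cost, since $g_b'\ge w_i$ along the whole path. Each nontrivial remaining part is covered by the other $k-1$ sets, because they are closed. The induction hypothesis applies to both parts.

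Hence $\rho_b''\le\rho_b'\le CT^{-\sigma}\rho_b''$ for the distances in (12) and (13).

**Step 3: Passing to the limit.** In (12) or (13), replace $\rho_b'$ by $\rho_b''$. Assign the value zero wherever the required distance is infinite, which does not occur for $t=TL$. Replace each exponential density by a step function, rounding $(f-b)/t$ or $f/t$ to a multiple of $\sigma$. These step functions take finitely many values, all rational powers of $T$.

The integrands are now definable in $(b,T,t)$ and the integration variables, and they are bounded for each value of the parameters. By Fact A.2(c), applied to their subgraphs, the integrals are definable in $\mathbb R_{\rm an,exp}$.

Substitute $t=T\log(1/T)$ and take the supremum over $b$. This gives a function $S_\sigma(T)$ definable in $\mathbb R_{\rm an,exp}$. The squared distance has changed by a factor of at most $CT^{-2\sigma}$, and each of at most three densities by a factor of at most $T^{-\sigma}$. For small $T$, therefore,
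$$T^{6\sigma}S_\sigma(T)\le e^{-H/T}P\le T^{-6\sigma}S_\sigma(T).$$

By Fact A.2(d), $\log S_\sigma(T)/L$ has a limit. The upper and lower limits of the bounded function $\log(e^{-H/T}P)/L$ thus differ by at most $12\sigma$. Since $\sigma$ is arbitrary, this function converges. Calling its limit $\kappa-1$ gives $\tau=T^{-\kappa+o(1)}e^{H/T}$.

Finally, if $H_{\rm esc}>0$, the set $W$ in the proof of Lemma A.6 contains a local minimizer of $f$ in $U$. This proves the last assertion. ∎

## D Proof for Theorem 4.4

In this section $(x,y)$ are coordinates, $f=f_s$, $H=H_s$, and constants may depend on $s$. For $x\ne0$, put $z=y/x^2$. Then $f=x^6\varphi(z)+x^8$, where
$$\varphi(z)=z^3-3z+s=s-2+(z-1)^2(z+2)=s+2+(z+1)^2(z-2). \tag{14}$$

**Step 1: The landscape.** Since $\partial_yf=3(y^2-x^4)$, critical points lie on the valley $y=x^2$ or on the ridge $y=-x^2$. On these curves, $f$ equals $x^8-(2-s)x^6$ and $x^8+(2+s)x^6$, respectively. The critical points are therefore the origin and two non-degenerate minima $(\pm\bar x,\bar x^2)$, where $\bar x^2=3(2-s)/4$. The value at the minima is $-H$.

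From a point with $y\le-x^2$, moving straight down decreases $f$ and reaches $\partial U$. From a point $p$ with $y>-x^2$, move vertically to the valley, follow the valley to the origin, and then move down. This path has height $\max\{f(p),0\}$.

On the ridge, $f\ge0$. On $\partial U\cap\{y\ge-x^2\}$, $f>0$. It follows that $h(p,\partial U)=0$ on the two wells
$$W_\pm=\{\pm x>0,\ y>-x^2,\ f<0\},$$
and $h(p,\partial U)=f(p)$ elsewhere. In particular, $H_{\rm esc}=H$. By Laplace's method, each well, and each fixed small neighborhood of its minimum, has mass of order $Te^{H/T}$.

Put $x_0=(TL/12)^{1/6}$ and $I=[x_0,(1+1/L)x_0]$. For $x\in I$,
$$x^6/T=L/12+O(1),\qquad x^8/T=o(1). \tag{15}$$

**Step 2: Lower bound.** We use three cutoff functions.

- Let $\chi(x)$ rise linearly from $0$ to $1$ on $I$, and be constant on either side.
- Let $\psi(z)$ rise linearly from $0$ to $1$ on $[-1,-1+1/L]$, and be constant on either side.
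- Let $\omega:\bar U\to[0,1]$ be a fixed Lipschitz function that vanishes on $\partial U$. Require $\omega=1$ on $\{y\ge-x^2,\ f\le\beta\}$, for a small $\beta>0$.

Take $u=\chi(x)\psi(z)\omega$, with $u=0$ for $x\le x_0$. Then $\int u^2d\mu\ge Te^{H/T}/C$.

The contribution of $\nabla\omega$ to $\mathcal E(u)$ is $O(e^{-\beta/T})$. By (14) and (15), the contribution of $\nabla\chi$ is at most
$$C\frac{L^2}{x_0^2}\int_Ix^2\int_{-1}^\infty e^{-x^6\varphi(z)/T}dz\,dx\le CL\,x_0\,T^{-(2-s)/12}.$$

On the strip $-1\le z\le-1+1/L$, we have $\varphi\ge2+s-3/L^2$ and $|\nabla z|\le C/x^2$. The strip has width $x^2/L$. The contribution of $\nabla\psi$ is therefore at most
$$CL\,T^{(2+s)/12}\int_{x_0}^2x^{-2}dx\le CL\,x_0^{-1}\,T^{(2+s)/12}.$$

Both bounds are at most $CL^2T^{s/12}$. Hence $\tau_{\rm esc}\ge L^{-2}T^{-s/12}e^{H/T}/C$.

**Step 3: Upper bound.** Let $u\in H_0^1(U)$ have $\mathcal E(u)=1$, and take $\tilde u$ from Lemma A.5. By (3), $\mathcal E(\tilde u)\le C$, and (2) applies to $\tilde u$.

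Put $x_1=\bar x/2$. For $\theta\in[0,1]$, consider the following path. Start at $p_\theta=(x_1,(1+\theta/L)x_1^2)$. Follow the parabola $z=1+\theta/L$ until $x=(1+\theta/L)x_0$. Then move straight down to $\partial U$.

Since $\tilde u$ vanishes at the end of each path, averaging over $\theta$ gives
$$M:=\int_0^1|\tilde u(p_\theta)|\,d\theta\le C\iint_{R_1}\frac L{x^2}|\nabla\tilde u|\,dx\,dy+\iint_{R_2}\frac L{x_0}|\nabla\tilde u|\,dx\,dy,$$
where
$$R_1=\{x_0\le x\le x_1,\ 1\le z\le1+1/L\},\qquad R_2=U\cap\{x\in I,\ z\le2\}.$$

On $R_1$ we have $f\le x^8-(2-s-4/L^2)x^6$, and the right side decreases on $[0,x_1]$. Hence $e^{f/T}\le CT^{(2-s)/12}$ there. For $x\in I$, (14) and (15) give
$$\int_{-\infty}^2e^{x^6\varphi(z)/T}dz\le CT^{-(2+s)/12}.$$
The Cauchy–Schwarz inequality now yields
$$M^2\le C\iint_{R_1}\frac{L^2}{x^4}e^{f/T}+C\iint_{R_2}\frac{L^2}{x_0^2}e^{f/T}\le CL\,x_0^{-1}T^{(2-s)/12}+CL\,x_0T^{-(2+s)/12}\le CL^2T^{-s/12}.$$

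Fix $\beta'\in(0,H)$ such that $f(p_\theta)\le-\beta'$ for all $\theta$ and all small $T$. The set $D_+=W_+\cap\{f\le-\beta'\}$ is path connected through the valley. By (2) with $d=2$,
$$|\tilde u|\le M+CT^{-4}e^{-\beta'/2T}\quad\text{on }D_+.$$
The mirror image of this argument handles $D_-=W_-\cap\{f\le-\beta'\}$.

Outside $D_+\cup D_-$ we have $h(p,\partial U)-f(p)\le\beta'$. There, (2) gives $\tilde u^2e^{-f/T}\le CT^{-8}e^{\beta'/T}$. Adding the contributions and using (3), we obtain
$$\int u^2d\mu\le CL^2\,T^{1-s/12}e^{H/T}.$$
Hence $\tau_{\rm esc}\le CL^2T^{-s/12}e^{H/T}$. ∎
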